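\documentclass[onecolumn,prl,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\z}{\mathbf z}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Small-Spacing Law of Eigenvector Correlations in Strongly Disordered non-Hermitian Power-Law Banded Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The overlaps of non-orthogonal eigenvectors at nearby eigenvalues have been proposed as a probe of localisation in non-Hermitian systems. We determine them for $N\times N$ power-law banded random matrices with Hermitian Gaussian hopping that decays as $r^{-p}$, $1/2<p\le1$, and with fixed, sufficiently strong complex on-site disorder. We prove that the mean off-diagonal correlation at complex spacing $\Omega$, smoothed on the scale $|\Omega|$, behaves as $-|\Omega|^{-1/p}F(\arg\Omega)$ throughout $N^{-p}\ll|\Omega|\ll1$. This range includes the thermodynamic limit. The radial exponent is therefore $\nu=1/p-1$, which equals the previously reported value $0$ only at $p=1$. The function $F$ is given exactly in terms of the limiting distribution of the diagonal overlaps. At infinite disorder it reduces to an explicit anisotropic function.
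\end{abstract}
\maketitle

A disordered medium with gain and loss is described by a non-Hermitian Hamiltonian, whose eigenvectors need not be orthogonal. The eigenvalues then fail to determine even the growth of norms under time evolution, and the overlaps between eigenvectors are needed as well. For the Ginibre ensemble, Chalker and Mehlig found that the mean overlap at complex eigenvalue spacing $\Omega$ grows like $-|\Omega|^{-4}$~\cite{CM}. Much is now known rigorously about such mean-field ensembles~\cite{BD,Fy,EJ}.

Less is known when the eigenvectors are localised. In Hermitian systems, correlations at small spacing are attributed to resonant pairs of distant states~\cite{Mott,Lev}. This picture has been developed into a formal expansion~\cite{KLP}, and it is supported by a rigorous upper bound on the conductivity~\cite{KLM}. On the non-Hermitian side, Han recently proved localisation and Poisson statistics for Gaussian block band matrices, using a bound on diagonal overlaps~\cite{Han}. We know of no earlier derivation, with controlled errors, of the off-diagonal law for a localised non-Hermitian system.

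We work with non-Hermitian power-law banded random matrices (NH-PLBRM). De Tomasi and Khaymovich introduced this ensemble and argued that strong complex disorder localises it for every hopping exponent $p>1/2$~\cite{DK}. Ghosh, Kulkarni and Roy then studied its eigenvector correlations by exact diagonalisation and by a two-site perturbation theory with an empirical cutoff~\cite{GKR}. They concluded that the radial correlation scales as $-|\Omega|^{-\nu}$, with $\nu=3$ in the delocalised phase and $\nu=0$ in the localised phase, where they also found it to be anisotropic.

We prove that $\nu=1/p-1$ for Gaussian hopping, $1/2<p\le1$ and sufficiently strong disorder. We also obtain the amplitude and the angular dependence. The disorder is held fixed, so the result includes all orders in the hopping.

To state the results, let $H$ have simple eigenvalues $z_\alpha$, biorthonormal eigenvectors, and spectral projections $P_\alpha=|R_\alpha\rangle\langle L_\alpha|$. The overlaps are
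\begin{equation}
O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle=\tr P_\alpha P_\beta^* .
\end{equation}
As in Ref.~\cite{GKR}, $O^{\text{off-d}}(Z,\Omega)$ denotes the mean density of $N^{-1}\sum_{\alpha\ne\beta}O_{\alpha\beta}$ in the variables $Z=(z_\alpha+z_\beta)/2$ and $\Omega=z_\alpha-z_\beta$. The radial correlation is $|\Omega|$ times its integral over $\theta=\arg\Omega$.

The ensemble is
\begin{equation}\label{model}
H_{mn}=\epsilon_n\delta_{mn}+j_{mn},\qquad \sigma_{mn}=(1+|m-n|^2)^{-p/2},\qquad 1\le m,n\le N .
\end{equation}
Here $j_{nn}=0$ and $j_{nm}=\bar j_{mn}$. For $m<n$, $j_{mn}$ is a circular complex Gaussian of variance $\sigma_{mn}^2$. Each $\epsilon_n$ is uniform on the square $[-W,W]^2\subset\mathbb C$, with density $\rho$. All these variables are independent. Up to normalisation this is the model of Refs.~\cite{DK,GKR}, with Gaussian in place of box-distributed hopping.

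Our first result supplies the one-eigenvalue input. Put $q=\frac54+\frac1{8p}$, so that $1+\frac1{4p}<q<\frac32$.

\begin{theorem}\label{T1}
Let $1/2<p\le1$. There is $W_0(p)$ such that for $W\ge W_0$ there are finite measures $\mu_Z$ on $[1,\infty)$, weakly continuous in $|Z|<2W$, with
\[
\lim_{N\to\infty}\frac1N\E\sum_\alpha\Theta(z_\alpha,O_{\alpha\alpha})=\iint\Theta(Z,O)\,\mu_Z(dO)\,d^2Z
\]
for every bounded continuous $\Theta$ whose support in $Z$ is a compact subset of $|Z|<2W$. Moreover $\int O^q\mu_Z(dO)\le C_pW^{-2}$, and $\mu_Z\neq0$ for $|Z|\le W/2$.
\end{theorem}

The total mass of $\mu_Z$ is the density of states. Given $O_1,O_2\ge1$, put $\varkappa=\sqrt{O_1O_2}$. Let $\xi,\xi_0$ be independent standard complex Gaussians, and set
\[
\xi'=\frac{\bar\xi}{\varkappa}+\sqrt{1-\varkappa^{-2}}\,\xi_0,\qquad
\mathsf a=\varkappa\frac{|\xi|^2+|\xi'|^2}{2|\xi\xi'|},\qquad
\mathsf b=\frac{O_1+O_2}2,\qquad
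\zeta=4\varkappa\xi\xi'r^{-2p}e^{-2i\theta}.
\]
Define the real function
\begin{equation}\label{F}
F_Z(\theta)=\iint\mu_Z(dO_1)\mu_Z(dO_2)\int_0^\infty dr\;
\E\,\frac{\mathsf a|\zeta|+\mathsf b(|1-\zeta|-1)}{|1-\zeta|}.
\end{equation}
Our main result is that $O^{\text{off-d}}(Z,\Omega)\simeq-|\Omega|^{-1/p}F_Z(\arg\Omega)$, in the following sense.

\begin{theorem}\label{T2}
Let $1/2<p\le1$ and $W\ge W_0(p)$. Let $g$ be smooth and compactly supported in $\{(\omega,\omega')\in\mathbb C^2:\omega\ne\omega'\}$. If $\delta\to0$ and $N\delta^{1/p}\to\infty$, then
\begin{equation}\label{main}
\frac{\delta^{1/p-4}}{N}\,\E\sum_{\alpha\ne\beta}O_{\alpha\beta}\,
g\Big(\frac{z_\alpha-Z}\delta,\frac{z_\beta-Z}\delta\Big)
\longrightarrow-\iint g(\omega,\omega')\,\frac{F_Z(\arg(\omega-\omega'))}{|\omega-\omega'|^{1/p}}\,d^2\omega\,d^2\omega',
\end{equation}
locally uniformly in $|Z|<2W$. The function $F_Z$ is integrable, and $\int_0^{2\pi}F_Z\,d\theta>0$ whenever $\mu_Z\ne0$.
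\end{theorem}

No upper bound on $N$ is imposed, so $N$ may be sent to infinity first. The last assertion shows that the angular average does not vanish, and hence that $\nu=1/p-1$.

\begin{theorem}\label{T3}
Let $1/2<p\le1$, and let $W\to\infty$ with $Z/W$ fixed in the open square $(-1,1)^2$. Then $(4W^2)^2F_Z$ converges in $L^1(0,2\pi)$ to
\begin{equation}\label{Finf}
F_\infty(\theta)=2^{1/p}\,\Gamma\Big(1+\frac1{2p}\Big)\int_0^\infty\Big(1+\frac{1-r^{2p}}{|1-r^{2p}e^{2i\theta}|}\Big)dr .
\end{equation}
This function is continuous and positive, and $F_\infty(\pi/2)/F_\infty(0)=\frac{\pi}{2p}\big/\sin\frac{\pi}{2p}$.
\end{theorem}

At $p=1$ these results give the plateau and the anisotropy found in Ref.~\cite{GKR}. For $p<1$ the radial correlation diverges. The power $1/p$ is in fact implicit in the two-site formula of Ref.~\cite{GKR}, whose sum over distances is asymptotically proportional to $|\sin\theta|^{1/p}|\Omega|^{-1/p}$. That expression vanishes for real $\Omega$, whereas Eq.~\eqref{Finf} does not.

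The mechanism is the pair resonance of Mott and Levitov. Two localised states a distance $r$ apart are coupled with strength $r^{-p}$. At spacing $\Omega$ they contribute an amount of order one if $r\lesssim|\Omega|^{-1/p}$. A strongly coupled pair reaches a small spacing only near an exceptional point, where its large overlap compensates for its rarity. Each state enters Eq.~\eqref{F} only through its own diagonal overlap.

A proof must show that rarer configurations, with still larger overlaps, do not dominate the mean. It must also handle distant sites, which for $p<1$ shift the eigenvalues by more than $|\Omega|$. We keep those shifts by freezing the energy outside a finite block instead of cutting the block out. We control large overlaps with the Gaussian hoppings at the centre of an eigenvector, together with a path expansion that keeps its left and right profiles together. The proofs are in the Supplementary Material.

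In summary, at strong disorder the small-spacing exponent of the Gaussian NH-PLBRM varies continuously with $p\in(1/2,1]$, and the amplitude is fixed by the distribution of diagonal overlaps. We have not estimated $W_0(p)$, so the theorems make no claim about the value $W=3$ used in most of the numerics of Ref.~\cite{GKR}. Whether the law persists up to the transition, and what replaces it there, remain open.

\begin{thebibliography}{99}
\bibitem{CM} J.~T. Chalker and B. Mehlig, Phys. Rev. Lett. \textbf{81}, 3367 (1998).
\bibitem{BD} P. Bourgade and G. Dubach, Probab. Theory Relat. Fields \textbf{177}, 397 (2020).
\bibitem{Fy} Y.~V. Fyodorov, Commun. Math. Phys. \textbf{363}, 579 (2018).
\bibitem{EJ} L. Erd\H{o}s and H.~C. Ji, arXiv:2301.04981.
\bibitem{Mott} N.~F. Mott, Philos. Mag. \textbf{17}, 1259 (1968).
\bibitem{Lev} L.~S. Levitov, Phys. Rev. Lett. \textbf{64}, 547 (1990).
\bibitem{KLP} W. Kirsch, O. Lenoble and L. Pastur, arXiv:math-ph/0307034.
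\bibitem{KLM} A. Klein, O. Lenoble and P. M\"uller, Ann. Math. \textbf{166}, 549 (2007).
\bibitem{Han} Y. Han, arXiv:2612.04018.
\bibitem{DK} G. De Tomasi and I.~M. Khaymovich, arXiv:2302.00015.
\bibitem{GKR} S. Ghosh, M. Kulkarni and S. Roy, arXiv:2304.09892.
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
\bibitem{Min} N. Minami, Commun. Math. Phys. \textbf{177}, 709 (1996).
\bibitem{CW} A. Carbery and J. Wright, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{Lan} N.~S. Landkof, \emph{Foundations of Modern Potential Theory} (Springer, 1972), Ch.~I.
\end{thebibliography}

\clearpage
\begin{center}\textbf{Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We first collect resolvent estimates and prove Theorem~\ref{T1}. For Theorem~\ref{T2} we then pass to finite blocks, remove large overlaps, and evaluate the remaining resonant pairs. The last subsection treats the angular function.

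\subsection*{Notation}

Write $J=(j_{mn})$. Let $1_Y$ be the projection onto a set of sites $Y$. We use $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|_s$ for the entrywise $\ell^s$ norm. Since $H^T$ has the law of $H$, every estimate has a transposed version.

A \emph{profile} is a deterministic diagonal matrix $\z$. Put $G=(\z-H)^{-1}$. Let $G^Y$ be the same inverse with the sites of $Y$ deleted, padded with zeros. Let $\F_Y$ be generated by the entries of $H$ with both indices outside $Y$. The matrices $\Psi^Y=(1+G^YJ)1_Y$, $\Phi^Y=1_Y(1+JG^Y)$ and $\Sigma^Y=1_YJ\Psi^Y$ do not depend on $\epsilon_Y=(\epsilon_y)_{y\in Y}$. Schur's formula gives
\begin{equation}\label{schur}
G=G^Y+\Psi^YG=G^Y+\Psi^YG\Phi^Y,\qquad (G_{YY})^{-1}=(\z-\epsilon-\Sigma^Y)_{YY}.
\end{equation}
If $(\z-H)v$ vanishes off $Y$, then $v=\Psi^Yv$. For $Y=\{o\}$ we write $\psi$ for the column $\Psi^Ye_o$, $\phi$ for the row $e_o^*\Phi^Y$, and $G_{oo}=(w-\epsilon_o)^{-1}$.

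Fix $s_0\in(1/p,2)$. The exponent $s\in[s_0,2)$ will eventually be taken close to $2$. We use repeatedly that
\begin{equation}\label{basic}
\sup_w\int\rho(\epsilon)|w-\epsilon|^{-s}d^2\epsilon\le CW^{-s},\qquad
\sum_v\sigma_{xv}^s\sigma_{vy}^s\le C\sigma_{xy}^s ,
\end{equation}
and that all moments of the norm of a Gaussian vector are comparable. Only finitely many exponents occur, all determined by $p$, and $W_0$ is chosen after them. Constants never depend on $N$, $\delta$, sites or profiles. Until Theorem~\ref{T1} is proved they are also independent of $W$, unless written $C_W$.

\subsection*{Fractional moments}

The first lemma adapts the fractional moment method~\cite{AM}. The new features are the ratio $|\psi_y/\phi_y|$ and the weight $\Theta$.

\begin{lemma}\label{path}
Let $y\ne o$, $0\le\beta<2$ and $k>2/(2-\beta)$. Suppose that $0\le\Theta\le\Theta_Y$ for every $Y\supset\{o,y\}$, where $\Theta_Y$ does not depend on $\epsilon_Y$. Then
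\[
\E\,|\psi_y|^{s}|\psi_y/\phi_y|^{\beta}\,\Theta\le\sum_\gamma(CW^{-s})^{|\gamma|}\sigma_\gamma^s\;\E\big[\E(\Theta_\gamma^k|\F_\gamma)^{1/k}\big].
\]
The sum is over self-avoiding paths from $o$ to $y$, $|\gamma|$ is the number of steps, and $\sigma_\gamma$ is the product of $\sigma$ along $\gamma$. The weights may depend on further independent variables. Sites may be deleted from the system, and so may bonds if $\beta=0$.
\end{lemma}

\begin{proof}
Given $\F_o$, we have $\psi_y=\xi(\sum_u\sigma_{ou}^2|G^o_{yu}|^2)^{1/2}$ and $\phi_y=\xi'(\sum_u\sigma_{ou}^2|G^o_{uy}|^2)^{1/2}$, where $\xi,\xi'$ are possibly dependent standard complex Gaussians. The function $X^{1+\beta/s}Y^{-\beta/s}$ is convex and homogeneous of degree one. It is therefore subadditive, and so is its power $s/2$. Hence
\[
|\psi_y|^{s+\beta}|\phi_y|^{-\beta}\le|\xi|^{s+\beta}|\xi'|^{-\beta}\sum_u\sigma_{ou}^s|G^o_{yu}|^{s+\beta}|G^o_{uy}|^{-\beta}.
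\]
Factor out $|G^o_{uu}|^s$ and repeat at $u$ until $y$ is reached. This gives the bound $\sum_\gamma\sigma_\gamma^sX_\gamma D_\gamma$, where for $\gamma=(x_0,\dots,x_n)$
\[
X_\gamma=\prod_{i<n}|\xi_i|^{s+\beta}|\xi_i'|^{-\beta},\qquad
D_\gamma=\prod_{i\ge1}\big|G^{\{x_0,\dots,x_{i-1}\}}_{x_ix_i}\big|^s .
\]
Let $k'$ be conjugate to $k$, so that $\beta k'<2$. Integrate in turn over the hoppings at $x_0$, over $\epsilon_{x_1}$, over the remaining hoppings at $x_1$, and so on. This gives $\E(X_\gamma^{k'}D_\gamma|\F_\gamma)\le(CW^{-s})^n$. Integrating over $\epsilon_{x_1},\dots,\epsilon_{x_n}$ gives $\E(D_\gamma\Theta_\gamma^k|\F_\gamma)\le(CW^{-s})^n\E(\Theta_\gamma^k|\F_\gamma)$. H\"older's inequality concludes the proof.
\end{proof}

Taking $\beta=0$ and $\Theta=1$, and using Eq.~\eqref{basic}, we obtain
\begin{equation}\label{fm}
\E|G_{yx}|^s\le CW^{-s}\sigma_{xy}^s,\qquad \E|\Psi^Y_{yx}|^s+\E|\Sigma^Y_{yx}|^s\le C\sigma_{xy}^s .
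\end{equation}
We also need a substitute for Minami's estimate~\cite{Min}:
\begin{equation}\label{minors}
\E\|Ge_{x_1}\wedge\dots\wedge Ge_{x_k}\|^s\le(CW^{-s})^k .
\end{equation}
With $o=x_1$, the wedge equals $G_{oo}\,\psi\wedge G^oe_{x_2}\wedge\dots\wedge G^oe_{x_k}$. Integrate over $\epsilon_o$, and bound the integral over the hoppings at $o$ by the second moment. If $a_k$ bounds the left side of Eq.~\eqref{minors} in all smaller systems, the result is at most $CW^{-s}(a_{k-1}+Ca_k)$. Induction on the number of sites proves the claim.

The next lemma says that a few sites account for all resonances. For an interval $B$ of $L$ sites, put
\[
k_Y=1+\|\Psi^Y\|_{s_0}^{s_0}+\|\Phi^Y\|_{s_0}^{s_0}+L^{-1}\|G^Y1_B\|_{s_0}^{s_0},\qquad S_Y=\min_{Y'\supset Y}k_{Y'} .
\]

\begin{lemma}\label{sparse}
For each $n$ and all sufficiently large $W$, $\E S_Y^n\le C_n(1+|Y|)^n$. Also $\|\psi\|_{s_0}\le S_o\|\psi\|_\infty$, and likewise for $\phi$.
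\end{lemma}

\begin{proof}
For $n\le1$ use Eq.~\eqref{fm}. We proceed in steps of $1/2$, starting from $S_Y^n\le k_YS_Y^{n-1}$. The constant terms of $k_Y$ sum to $1+2|Y|$. Every other entry is of the form $\psi_y$, $\phi_y$ or $G_{oo}\psi_y$ in a subsystem. Moreover $S_Y\le S_{Y\cup\gamma}$, which does not depend on $\epsilon_\gamma$. Integrate out any factor $G_{oo}$, and apply Lemma~\ref{path} with $\beta=0$, $\Theta_\gamma=S_{Y\cup\gamma}^{n-1}$ and $k(n-1)\le n-1/2$. The induction hypothesis gives
\[
\E S_Y^n\le C(1+|Y|)\sum_{l\ge0}2^{-l}(2+|Y|+l)^{n-1}.
\]
The last assertion follows from $\psi=\Psi^Y\psi$ for $Y\ni o$.
\end{proof}

The mismatch between left and right vectors is measured by
\[
t=t_o=\max\{|\psi_y|,|\phi_y|:\ |\psi_y\phi_y|\le2\}\ \ge1 .
\]
We call $(\tau_Y)$ a \emph{tail with weights $m_y$} if the following hold. Given $\F_Y$, each $\tau_Y$ is a sum of boundedly many norms of affine functions of the hoppings touching $Y$. In addition, $\E\tau_Y^s\le C\sum_{y\in Y}m_y$ and $\sum_y\sigma_{xy}^sm_y\le Cm_x$. The constant $1$ is an example.

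\begin{lemma}\label{tail}
Let $(\tau_Y)$ be a tail and $\tau_*=\min_{Y\ni o}\tau_Y$. Let $U\ge0$ satisfy $\E(U^{s'}|\F_o)\le1$ for some $s'>s$. Then
\[
\E(t^{3s}+\|\psi\|^s+U^s)\tau_*^s\le Cm_o,\qquad \E\,U^s\|G^oe_x\|^s\tau_*^s\le C(m_o+m_x).
\]
The factors may refer to different profiles. Also $\E\,t^{3s}1_{t>1}\le CW^{-s}$.
\end{lemma}

\begin{proof}
If $|\psi_y\phi_y|\le2$, then $|\psi_y|^{3s}\le2^s|\psi_y|^s|\psi_y/\phi_y|^s$. The bounds involving $t$ and $\|\psi\|$ thus follow from Lemma~\ref{path} with $\beta=s$ and $\beta=0$, summed over $y$. Here the conditional norm of $\Theta_\gamma=\tau_\gamma^s$ is comparable to its conditional mean.

For large $k$, H\"older's inequality gives $\E(U^s\tau_*^s|\F_o)\le\Theta:=\E(\tau_*^{sk}|\F_o)^{1/k}$, and $\E\Theta\le Cm_o$. For the second bound, work in the system without $o$ and use $\Theta_Y=\E(\tau_{Y\cup\{o\}}^{sk}|\F_o)^{1/k}$. Replace $\Theta$ by $\min_{Y\ni x}\Theta_Y$, integrate over $\epsilon_x$, and apply Lemma~\ref{path}.
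\end{proof}

Off-diagonal entries of $G$ are compared with diagonal ones as follows. For $a\ne b$ and $\Sigma=\Sigma^{\{a,b\}}$,
\begin{equation}\label{dich}
\text{either}\quad|G_{ab}|\le2/|\Sigma_{ba}|,\qquad\text{or}\quad|G_{ab}|\le t_o|G_{oo}|\ \text{ for some }o\in\{a,b\}.
\end{equation}
Indeed, let $M$ be the inverse of the $2\times2$ block of $G$, so that $G_{ab}=\Sigma_{ab}/\det M$. If $|M_{aa}M_{bb}|\le\frac12|\Sigma_{ab}\Sigma_{ba}|$, the first alternative holds. Otherwise, say, $|M_{aa}|^2\ge\frac12|\Sigma_{ab}\Sigma_{ba}|$. For $o=b$ this means $|\psi_a\phi_a|\le2$, while $G_{ab}=\psi_aG_{bb}$. When $a=b$, the second alternative is trivial. For the first we shall use
\begin{equation}\label{anti}
\E|G_{ab}|^s|\Sigma_{ba}|^{-\vartheta}\le C\sigma_{ab}^{s-\vartheta},\qquad0\le\vartheta\le1 .
\end{equation}
To prove this, integrate over $\epsilon_a,\epsilon_b$ and then over $j_{ab}$. Neither $\Sigma_{ab}-j_{ab}$ nor $\Sigma_{ba}-\bar j_{ab}$ depends on $j_{ab}$, and Eq.~\eqref{fm} applies.

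\subsection*{Small denominators}

\begin{lemma}\label{dens}
Let $o\in B$. Consider two profiles equal on $B$ to constants $z_1,z_2$, with $|z_i|\le3W$ and $|z_1-z_2|\le1$. Let $D$ be diagonal and deterministic, with $D=1$ on $B$ and $|D|\le3$. Put $h=\phi_2D\psi_1$. Given $\F_o$, the variable $h$ has a density on $\mathbb C$ bounded by $W^4K$, where $K\in[1,\infty]$ is $\F_o$-measurable and
\[
\Pb(K>Ck^4)\le Ce^{-ck}\qquad(k\le L/3).
\]
Also $\E|h|^{-c_0}\le C$ for some $c_0=c_0(p)>0$.
\end{lemma}

\begin{proof}
Write $h=1+\mathbf g^*Q\mathbf g$, where $\mathbf g$ is a standard complex Gaussian vector, $Q=\sigma G_2^oDG_1^o\sigma$ and $\sigma=\mathrm{diag}(\sigma_{ou})$. Suppose that for every $\theta$ the Hermitian part of $e^{i\theta}Q$ has three singular values at least $\varsigma$. The characteristic function of $h$ at $\tau\in\mathbb C$ is then at most $(1+\varsigma^2|\tau|^2)^{-3/2}$ in modulus, so the density is at most $C\varsigma^{-2}$. We show that $\varsigma=c(kW)^{-2}$ works outside probability $Ce^{-ck}$.

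Delete $o$, and take an interval $I\subset B$ of $k$ sites adjacent to it. Put $\Psi'=G_1^IJ1_I$, $\Phi'=1_IJG_2^I$ and $M_i=(z_i-\epsilon-\Sigma_i^I)_{II}$. Then
\[
(G_2DG_1)_{II}=M_2^{-1}(1+\Phi'D\Psi')M_1^{-1}.
\]
Fix a small $\eta>0$ and let $l=\lceil\eta k\rceil$. Taking second moments in the hoppings and using Eq.~\eqref{minors} gives $\E\|\wedge^l\Psi'\|^s\le2^k(CW^{-s})^l$. For large $W$, the $l$th singular value of $\Psi'$ is therefore at most $\eta$ outside probability $e^{-k}$. The same holds for $\Phi'$, and for either profile.

Outside probability $Ce^{-ck}$ we also have $\|J1_I\|^2\le Ck$, and at most $C\eta k$ sites of $I$ have $|z_1-\epsilon_y|<\sqrt\eta\,W$. Let $\Delta$ be $(z_1-\epsilon)_{II}$ with those entries replaced by $W$. Up to rank $C\eta k$, the operator norm of $M_i-\Delta$ is at most $C_\eta$. Consequently, up to rank $C\eta k$,
\[
W^2(G_2DG_1)_{II}=W^2\Delta^{-2}+O(\eta+C_\eta/W)
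\]
in operator norm.

By compactness there is an absolute $c_1>0$ such that, for each $\theta$, $|\mathrm{Re}\,e^{i\theta}W^2(z_1-\epsilon_y)^{-2}|\ge2c_1$ with probability at least $1/2$. Use a finite net of angles and Hoeffding's inequality. Outside probability $Ce^{-ck}$, for all $\theta$, at least $k/4$ entries of $\mathrm{Re}\,e^{i\theta}W^2\Delta^{-2}$ have modulus at least $c_1$. Choose $\eta$ small and then $W$ large. Since $\sigma\ge c/k$ on $I$, the claim follows.

For the last assertion, note that $\E(|h|^2|\F_o)=|1+\tr Q|^2+\|Q\|^2$. If this is below a small number $x$, then $\sum_{|u-o|>1/(100x)}|Q_{uu}|\ge1/2$. That event has probability at most $Cx^{s_0p-1}$, because $\E|Q_{uu}|^{s_0/2}\le C\sigma_{ou}^{s_0}$. Otherwise use the Carbery--Wright inequality~\cite{CW}: a real quadratic polynomial $R$ in Gaussian variables satisfies $\Pb(|R|\le x\|R\|_{L^2})\le Cx^{1/2}$. Together these give $\Pb(|h|\le x)\le Cx^{s_0p-1}+Cx^{1/4}$.
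\end{proof}

\subsection*{Diagonal correlations}

\begin{lemma}\label{local}
Let $I=[o-\ell,o+\ell]$ lie in the system, and let $\psi_I,\phi_I,w_I$ be computed from $H_{II}$ alone. Then
\[
\Pb\big(\|\psi-\psi_I\|+\|\phi-\phi_I\|+|w-w_I|>\ell^{-c}\big)\le C\ell^{-c}.
\]
This remains true if sites outside $I$, or bonds outside $I\times I$, are deleted. The probability that $w$ lies within $x$ of the boundary of $[-W,W]^2$ is at most $C_Wx^c$.
\end{lemma}

\begin{proof}
Let $I_0$ be the concentric interval of radius $\ell_0=\ell^{(s_0p-1)/2}$. Off $I_0$, the norms of $\psi$ and $\psi_I$ have $s_0$th moments at most $C\ell_0^{1-s_0p}$. On $I_0$ we have $\psi-\psi_I=G^o_IJ1_{I^c}\psi$, where $G_I$ is the resolvent of $H_{II}$. The factors $\|1_{I_0}G_I^oJ1_{I^c}\|$ and $\|1_{I^c}\psi\|$ have $s_0$th moments at most $C\ell_0$ and $C\ell^{1-s_0p}$. Now use Markov's inequality and $w-w_I=-e_o^*J(\psi-\psi_I)$.

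Finally, let $y=o+1$ and $\Sigma=\Sigma^{\{o,y\}}$. As a M\"obius function of $\epsilon_y$, the variable $w$ has conditional density at most $C_W(1+|\z_y-\Sigma_{yy}|)^4|\Sigma_{oy}\Sigma_{yo}|^{-2}$. For $|\z_y|\le3W$, the only case we use, this has a bounded moment of small positive order.
\end{proof}

In particular $\psi,\phi,w$ have limits in probability on $\mathbb Z$, and for $\z=Z$ these limits are continuous in probability in $Z$.

Fix $Z$ and an interval $B$, and let $\z$ equal $z$ on $B$ and $Z$ elsewhere. Then $G_{BB}=(z-\hat H)^{-1}$, where the \emph{frozen block} is
\[
\hat H=\big(H+JG^B(Z)J\big)_{BB}.
\]
If $B$ is the whole system, $\hat H=H$. Almost surely the eigenvalues of $\hat H$ are simple, and the corresponding null vectors of $\z-H$ have no zero entries. Indeed, failure is an algebraic condition, and it does not occur for generic small hoppings.

For any site $o$, the eigenvalues thus solve $w(z)=\epsilon_o$. We have $w'(z)=f:=\phi1_B\psi$ and $P_\alpha=1_B\psi\phi1_B/f$. Changing variables from $\epsilon_o$ to $z$ gives the Kac--Rice formula (compare Ref.~\cite{Han})
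\begin{equation}\label{KR}
\E\sum_\alpha\Theta(z_\alpha)=\int\E\big[\rho(w)|f|^2\,\Theta(z)\big]\,d^2z
\end{equation}
for any $\Theta\ge0$ that does not depend on $\epsilon_o$.

Call $o$ a \emph{centre} if one of $\|\psi\|_\infty,\|\phi\|_\infty$ equals $1$ and the other is at most $t_o$. Every eigenvalue has a centre. To find one, take the two sites where the right and left null vectors are largest, and choose the one where their product is larger in modulus. At a centre,
\begin{equation}\label{centre}
|f|\le\|\psi\|\|\phi\|\le S_o^2\,t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $B$ to be the whole system, and put $d_y=\psi_y\phi_y$. The numbers $|(P_\alpha)_{oo}|^2/\sum_y|(P_\alpha)_{yy}|^2=\|d\|^{-2}$ sum to one over $o$. Insert them in Eq.~\eqref{KR}. The candidate limit, in terms of the variables on $\mathbb Z$ at $\z=Z$, is
\begin{equation}\label{mu}
\int\Theta\,d\mu_Z=\E\Big[\rho(w)\frac{|f|^2}{\|d\|^2}\,\Theta\Big(\frac{\|\psi\|^2\|\phi\|^2}{|f|^2}\Big)\Big].
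\end{equation}
For $P=\psi\phi/f$ we have $\sum_y|P_{yy}|\ge1$, and Lemma~\ref{sparse} gives $\sum_y|P_{yy}|^{s_0/2}\le(S_o^2\|P\|)^{s_0/2}$. Hence $|f|^2/\|d\|^2\le(S_o\|P\|)^C$. The integrand is therefore uniformly integrable when $\Theta$ has compact support. For such $\Theta$, Lemma~\ref{local} gives convergence and continuity in $Z$.

For the moment bound, apply Lemma~\ref{dens} with $h=f$, and count each eigenvalue at a centre. By Eqs.~\eqref{KR} and \eqref{centre}, the event $K>C(N/3)^4$ carries a vanishing fraction of the eigenvalues. We restrict to its complement, where all moments of $K$ are bounded. Since $\rho\le W^{-2}$, it suffices to show that
\begin{equation}\label{qmom}
\E\,S_o^{4q}\,t^{2q}|f|^{2-2q}\le C .
\end{equation}
Let $\mathsf p=\Pb(|f|\le\frac12|\F_o)$. For every $n$, $\mathsf p\le C_n\min(1,\tr|Q|)^n$, and $\E(\tr|Q|)^{s/2}\le CW^{-s}$ by Eq.~\eqref{fm}. For $\vartheta<2$ the density bound gives
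\[
\E(|f|^{-\vartheta}|\F_o)\le C+C(W^4K)^{\vartheta/2}\mathsf p^{1-\vartheta/2}.
\]
Thus $\E|f|^{-\vartheta}\le C(1+W^{2\vartheta-s'})$ for any fixed $s'<s$. On $\{t=1\}$, use this with $\vartheta$ slightly above $2q-2<1$. On $\{t>1\}$, use H\"older's inequality with $\E t^{4q}1_{t>1}\le CW^{-s}$ and $\vartheta$ slightly above $4q-4<2$. For $s,s'$ close to $2$, both bounds are uniform in $W$.

This proves Eq.~\eqref{qmom}, and with it tightness and the moment bound for almost every $Z$. Continuity and Fatou's lemma extend the bound to every $Z$. Finally, as $W\to\infty$, Eq.~\eqref{fm} shows that $\psi\to e_o$, $\phi\to e_o^*$ and $w-Z\to0$ in probability. Hence
\begin{equation}\label{muinf}
4W^2\mu_Z\to\text{the unit mass at }O=1,
\end{equation}
locally uniformly for $Z/W$ in the open square. In particular $\mu_Z\ne0$ for $|Z|\le W/2$ and large $W$.
\end{proof}

\subsection*{Reduction to finite blocks}

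We turn to Theorem~\ref{T2}. By a partition of unity, a rescaling of $\delta$ and a shift of $Z$ by $O(\delta)$, we may assume that $g$ is supported in
\[
1\le|\omega|,|\omega'|\le3,\qquad|\omega-\omega'|\ge1 .
\]
The shift is harmless because $Z\mapsto F_Z$ is continuous in $L^1$, as shown in the last subsection.

Choose $\kappa>0$ small in terms of $p$, and then $2-s$ small in terms of $\kappa$. We write $X\lesssim Y$ for $X\le C\delta^{-C(2-s)}Y$, where the constant in the exponent depends only on $p$. Divide the system into intervals $B$ with lengths $L$ between $\delta^{-1/p-\kappa}$ and three times that. If $N$ is smaller, use a single interval. In both cases $L\delta^{1/p}\to\infty$ and $\delta L^{1/s_0}\le\delta^c$. Put
\[
\lambda=L\delta^2,\qquad m_*=\delta^{2-1/p},\qquad m_y=\sum_{u\notin B}\sigma_{yu}^s,\qquad m=\frac1L\sum_{y\in B}m_y\lesssim m_*\delta^{\kappa(2p-1)} .
\]
The main term per block will be of order $\lambda m_*$. An error is \emph{negligible} if it is $\lesssim\lambda m_*\delta^{c\kappa}$.

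With $z=Z+\delta\omega$ and $z'=Z+\delta\omega'$, the Cauchy--Pompeiu formula gives
\[
\sum_{\alpha,\beta}O_{\alpha\beta}\,g(\omega_\alpha,\omega_\beta)=\frac{\delta^2}{\pi^2}\iint\bar\partial_\omega\partial_{\omega'}g\;\tr G(z')^*G(z)\,d^2\omega\,d^2\omega',\qquad\omega_\alpha=\frac{z_\alpha-Z}{\delta}.
\]
The same holds for $\hat H$ and its resolvent $\hat G$. The next proposition therefore lets us replace $H$ by the direct sum of its frozen blocks.

\begin{proposition}\label{freeze}
On the support of $g$,
$\;\E\big|\tr1_BG(z')^*G(z)1_B-\tr\hat G(z')^*\hat G(z)\big|\lesssim Lm_*\delta^{c\kappa}$.
\end{proposition}

\begin{proof}
Each of $z,z'$ has a constant profile and a frozen one. Subscripts $1,2$ will refer to one profile for each energy. Then $w_1-w_2=\phi_2(\z_1-\z_2)\psi_1=\pm(z-z')h$, with $h$ as in Lemma~\ref{dens}. At least one of $|w_i-\epsilon_o|$ is at least $|w_1-w_2|/2$, so
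\begin{equation}\label{two}
\int\rho(\epsilon_o)\,|G_{1,oo}|^s|\delta G_{2,oo}|^\vartheta\,d^2\epsilon_o\le C|h|^{-\vartheta},\qquad0\le\vartheta\le s .
\end{equation}

\emph{A crude bound.} For $a,b\in B$, any $a',b'$, and a small $c=c(p)$, we claim that
\[
\E|G_{1,ab}|^s\min(|G_{1,ab}|,|G_{2,a'b'}|)^c\le C\delta^{-c}.
\]
In the first alternative of Eq.~\eqref{dich}, this is Eq.~\eqref{anti}. In the second, use $|G_{2,a'b'}|\le|G^o_{2,a'b'}|+|G_{2,oo}|\|\psi_2\|\|\phi_2\|$ and Eq.~\eqref{two}. Then apply H\"older's inequality with $\E t^{3s}+\E|h|^{-c_0}\le C$. For $2-s<c/4$ and indices in $B$, it follows that
\begin{equation}\label{crude}
\E|G_{1,ab}G_{2,a'b'}|^{1+c/4}\le C\delta^{-c}.
\end{equation}
For the two constant profiles this holds for all indices, since $B$ may then be the whole system. Interpolating with Eq.~\eqref{fm} gives $\E|G_{yx}(z)G_{yx}(z')|\lesssim\sigma_{xy}^{2-C(2-s)}$. The terms with $x\in B$, $y\notin B$ therefore satisfy the required bound. It remains to compare the $B\times B$ blocks.

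\emph{Tails.} For each of the four profiles put $\A(G)=\|G_{BB}\|+L^{1/s}$. Take the larger value for each energy. Call the two results $\A_1\ge\A_2$, attained by $G_1$ and $G_2$. We treat the finitely many choices separately. Let
\[
\tau=\min\Big(1,\ \max_G\frac{\|1_{B^c}G1_B\|+\|1_BG1_{B^c}\|}{\A(G)}\Big).
\]
If $\tau<1$, the resolvent identity shows that freezing changes the $i$th block by at most $C\min(\A_i,\delta\tau^2\A_i^2)$. In all cases the error in the trace is at most
\begin{equation}\label{err}
C\A_1\A_2\qquad\text{and at most}\qquad C\A_1^2\min\big(1,\tau^2(1+\delta\A_2)\big).
\end{equation}
By the first bound and Eq.~\eqref{crude}, we may discard events of probability $\delta^{C}$ with $C=C(p)$ large. We may thus assume that $\A_1\le\delta^{-C}$, so that $\A_1^2\lesssim\A_1^s$. We may also assume that $S_\emptyset$, and all the variables $K$ with $o\in B$, are at most $\delta^{-(2-s)}$.

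By Eq.~\eqref{schur}, $\tau\le\tau_Y$, where $\tau_Y$ is the sum of $L^{-1/s}\|1_{B^c}G^Y1_B\|+\|1_{B^c}\Psi^Y\|$ and its transposed version over the four profiles. (If $Y\not\subset B$, then $\tau_Y\ge1$.) This is a tail with weights $m+m_y$. Integrating out $G_{oo}$ in each column and applying Lemma~\ref{tail} gives $\E\A_1^s\tau^s\le CLm$.

Put $\eta=\delta^{\kappa(2p-1)/4}$. The events $\tau>\eta$ and $\delta\A_2\le\eta^{-2}$ contribute $\lesssim Lm\eta^{-2}\lesssim Lm_*\eta^2$. From now on we assume that neither occurs.

\emph{The largest entry.} Let $G_{1,ab}$ be the largest entry of $G_1$ in $B\times B$, and let $Y$ attain $S=S_\emptyset$ for $G_1$. Then
\[
\|G_11_B\|\le(LS)^{1/s_0}+S\|1_YG_11_B\|.
\]
A row $y\in Y\setminus B$ of $G_11_B$ has norm at most $\tau\A_1$. For $y\in Y\cap B$, the identity $e_y^*G_1=e_y^*G_1\Phi^Y$ bounds the row by $S^2(|G_{1,ab}|+\tau\A_1)$. Thus $\A_1\lesssim\delta^{-1}+|G_{1,ab}|+\tau\A_1$. The first and last terms can be absorbed, so
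\[
\A_1\lesssim|G_{1,ab}|,\qquad|G_{1,ab}|\ge\delta^{-1}.
\]
Also, row $a$ and column $b$ of $G_1$ have norm at most $2\A_1$.

In the first alternative of Eq.~\eqref{dich}, take $\vartheta=2-1/p$. By Eq.~\eqref{anti}, the mean error is
\[
\lesssim\sum_{a\neq b\in B}\E|G_{1,ab}|^s\big(\eta^2\delta/|\Sigma_{ba}|\big)^\vartheta\lesssim Lm_*\eta^{2\vartheta}.
\]

In the second alternative we may take $o=b$, after transposing. Then $\A_1\lesssim t|G_{1,oo}|$ and $\|\psi_1\|\lesssim t$. Put $X=\delta\|1_BG_2^o\|+\delta\|G_2^o1_B\|$. From $\psi_2=\psi_1+G_2^o(\z_1-\z_2)\psi_1$ we get $\|1_B\psi_2\|\lesssim t(1+X)$. The row $v=e_a^*G_1/G_{1,ao}$ has $v_o=1$, $\|v\|\lesssim1$ and $\|v(\z_2-H)\|\lesssim\delta$. From $\phi_2=v-v(\z_2-H)G_2^o$ we get $\|\phi_21_B\|\lesssim1+X$. Therefore
\[
\delta\A_2\lesssim t\,(1+X^2)(1+\delta|G_{2,oo}|).
\]
Insert this in Eq.~\eqref{err} and use $\min(1,x+y)\le x^{s/2}+y^{2s/7}$. Replace $\tau$ by $\tau_*$, and integrate over $\epsilon_o$ with Eq.~\eqref{two}. With $U=(1+|h|^{-1})1\{K\le\delta^{-(2-s)}\}$, the result is
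\[
\lesssim\sum_{o\in B}\E\Big[(t^{3s}\tau_*^s)^{1/2}(U^s\tau_*^s)^{1/2}+(t^{3s})^{3/7}(U^sX^s\tau_*^s)^{4/7}\Big]\lesssim Lm+L(\lambda m)^{4/7}.
\]
The last step uses Lemmas~\ref{tail} and \ref{dens} with the H\"older and Jensen inequalities. Since $\lambda m\lesssim m_*^2\delta^{-\kappa}$ and $4/7>1/2$, the proof is complete.
\end{proof}

\subsection*{Large overlaps}

From here on, eigenvalues and overlaps belong to one frozen block $\hat H$. Put
\[
A=\delta^{-10\kappa},\qquad T=\delta(Z-\hat H)^{-1}=\delta G(Z)_{BB}.
\]
The eigenvalues of $T$ are $-1/\omega_\alpha$. Let $n$ be the number of $\alpha$ with $|\omega_\alpha|\le4$. If $n\ge k$, then $\|\wedge^kT\|\ge4^{-k}$. By Eq.~\eqref{minors},
\begin{equation}\label{count}
\E\|\wedge^k(\delta G(Z)1_B)\|^s+\Pb(n\ge k)\le C_k(L\delta^s)^k .
\end{equation}

\begin{proposition}\label{large}
The mean sum of $|O_{\alpha\beta}|$ over $\alpha\ne\beta$ with $|\omega_\alpha|,|\omega_\beta|\le3$ and $\max(\|P_\alpha\|,\|P_\beta\|)>A$ is negligible.
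\end{proposition}

\begin{proof}
As $P_\alpha$ has rank one, $|(P_\alpha)_{ab}|\le t_o/|f|$ for one of $o=a,b$. Equation~\eqref{KR} and Lemma~\ref{dens} with $h=f$ then give $\E\sum_{|\omega_\alpha|\le3}\|P_\alpha\|^{2+c}\le\delta^{-C}$. By Eq.~\eqref{count} and H\"older's inequality, we may assume that $n$ is bounded by a constant.

Order each pair so that $\|P_\beta\|\le\|P_\alpha\|$. Then $|O_{\alpha\beta}|$ is at most $\|P_\alpha\|^2$ times the modulus of the scalar product of the unit right eigenvectors. The same holds with left eigenvectors. We apply Eq.~\eqref{KR} at a centre $o$ of $\alpha$.

Suppose $o\notin B$. Then $|f|^2\|P_\alpha\|^2\le S_o^4t^2\tau^2$, where $\tau=\|1_B\psi\|/\|\psi\|$. This is bounded by the tail $\|1_B\Psi^Y\|$, with weights $m_y'=\sum_{u\in B}\sigma_{yu}^s$. By Lemmas~\ref{sparse} and \ref{tail}, such centres contribute at most $C\delta^2\sum_{o\notin B}(m_o')^{s/2}\lesssim\lambda m_*\delta^{\kappa(2p-1)}$.

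Suppose $o\in B$. The weight $S_o^4t^2$ is bounded in $L^2$, so we may assume that $S_o,K\le\delta^{-(2-s)}$. After transposing, $\|\psi\|_\infty=1$. Restrict $\psi,\phi,G^o$ to $B$ for the moment. Let $v$ be a unit right eigenvector at $z_\beta=z_\alpha-\Omega$. Then
\[
v=v_o\psi+\Omega G^ov,\qquad 0=\phi v=v_of+\Omega\phi G^ov .
\]
Because $\phi v=0$, we also have $|(G^ov)_u|\le\mathsf m_u/\|\phi\|$, where $\mathsf m_u=\|e_u^*G^o\wedge\phi\|$. Eliminating $v_o$ gives
\[
|f|^2\|P_\alpha\|^2\frac{|\psi^*v|}{\|\psi\|}\le|\Omega|\|\psi\|\|\phi\|\sum_{u\in B}\Big(\frac{\|\psi\|^2|\phi_u|}{|f|}+|\psi_u|\Big)\mathsf m_u .
\]
The right side only grows when the restriction to $B$ is undone. It is $\lesssim\delta\,t^2U\sum_{u\in B}\tau_u\mathsf m_u$, where $U$ is as before with $h=f$, and $\tau_u=|\psi_u|/\|\psi\|+|\phi_u|/\|\phi\|\le2$.

The variable $\tau_u$ is bounded by the tail $\|e_u^*\Psi^Y\|+\|\Phi^Ye_u\|$, with weights $\sigma_{yu}^s$. Conditioning on $\F_o$ and using Eq.~\eqref{minors} gives $\E U^s\mathsf m_u^s\lesssim1$. The indicator of $\|P_\alpha\|>A$ is $\lesssim(tU/A)^{1/10}$. Finally,
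\[
t^{2.1}U^{1.1}\tau_u\mathsf m_u\le C(t^{3s}\tau_u^s)^{2/5}(U^s\tau_u^s)^{3/5-1/s}(U^s\mathsf m_u^s)^{1/s},
\]
which has mean $\lesssim\sigma_{ou}^{s-1}$ by Lemma~\ref{tail}. The total is $\lesssim\delta^3A^{-1/10}L^{2-p}\lesssim\lambda m_*\delta^{\kappa p}$.
\end{proof}

\subsection*{Resonant pairs}

All profiles are now equal to $Z$. The exponents in $A^C$ and $\delta^c$ below do not depend on $\kappa$, so $A^C\delta^c$ is smaller than any required power of $1/A$. An error $\lambda^2/A$ is negligible.

Fix a Lipschitz function $\chi$ with $1_{[0,1]}\le\chi\le1_{[0,2]}$. If an operator $T$ has exactly two eigenvalues $-1/\omega_\pm$ of modulus at least $1/4$, and these are distinct with projections $P_\pm$, set
\[
\N(T)=\chi(\|P_+\|/A)\,\chi(\|P_-\|/A)\sum_\pm g(\omega_\pm,\omega_\mp)\tr P_\pm P_\mp^* .
\]
Otherwise set $\N(T)=0$. Thus $|\N|\le CA^2$. By Eq.~\eqref{count}, $\Pb(\|\wedge^3T\|>\lambda^{1/4})\lesssim\lambda^{5/2}$, and $n\le2$ outside that event. By Proposition~\ref{large} and Eq.~\eqref{count}, the contribution of the block is $\E\N(T)$, up to a negligible error.

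We shall use the following facts. If $\N(T)\ne0$, a similarity with condition number at most $A^C$ takes $T$ to $\mathrm{diag}(-1/\omega_+,-1/\omega_-)\oplus T'$. With $\Pi=P_++P_-$ and $s_2$ the second singular value, it follows that
\begin{equation}\label{struct}
s_2(T)\ge A^{-C},\qquad\|T\Pi\|\le A^C,\qquad\|T-T\Pi\|\le A^C\|\wedge^3T\|.
\end{equation}
If in addition $T$ is within $\delta^c$ of an operator of rank two, the same similarity gives $\|T-T\Pi\|\le A^C\delta^c$.

\emph{Choosing two sites.} Let $T_{[ou]}$ be the principal $2\times2$ submatrix on $\{o,u\}$. We claim that when $\N(T)\ne0$,
\begin{equation}\label{lower}
\sum_{o<u}|\det T_{[ou]}|^2\ge A^{-C_1},
\end{equation}
outside an event of probability $O(\lambda^2A^{-3})$. By Eq.~\eqref{struct}, $\|\wedge^2(\delta G1_B)\|\ge A^{-C}\|\delta G1_B\|$. So Eq.~\eqref{count} lets us assume that $\|\delta G1_B\|\le A^C$ and $\|T-T\Pi\|\le\delta^c$. We may also assume $S_\emptyset\le A$.

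For the set $Y$ attaining $S_\emptyset$, write $\delta G1_B=\delta G^Y1_B+\Psi^Y\delta G1_B$. The first term has norm at most $\delta^c$. The matrix $\Psi^Y$ has $\ell^{s_0}$ norm at most $A$, with $s_0<2$. Keep only the rows containing its large entries. For any $C_2$, this gives a set $E$ of at most $A^C$ sites with $\|T-1_ET\|\le A^{-C_2}$. For large $C_2$, the matrix $1_ET\Pi$ has rank two and two eigenvalues of modulus at least $1/4$. Their product is the sum of its principal $2\times2$ minors, at most $|E|^2$ of which are nonzero. One of these minors has modulus at least $|E|^{-2}/16$, and the corresponding minor of $T$ differs from it by at most $A^C\delta^c$. This proves Eq.~\eqref{lower}.

We may therefore replace $\N(T)$ by $\sum_{o<u}\N(T)\pi_{ou}(T)$, where
\[
\pi_{ou}(T)=\frac{|\det T_{[ou]}|^2}{\max\big(A^{-C_1},\sum_{x<y}|\det T_{[xy]}|^2\big)} .
\]
Since $\pi_{ou}\le A^C|\delta^2G_{oo}G^o_{uu}|^s$, the mean of $|\N\pi_{ou}|$ over $\epsilon_o,\epsilon_u$ is at most $A^C\delta^4$, whatever the other variables are. For each pair we can thus discard events of probability $A^{-C'}$ that do not involve $\epsilon_o,\epsilon_u$, with $C'$ large. We can also discard pairs within $LA^{-C'}$ of each other or of an end of $B$. The remaining pairs have $\sigma:=\sigma_{ou}\le A^C\delta$.

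\emph{Decoupling the two sites.} Let $Y=\{o,u\}$, and let $I,I'$ be the intervals of radius $\ell=\lfloor\delta^{-1/10}\rfloor$ around $o,u$. Extend $H_{II}$ and $H_{I'I'}$ independently to two systems on $\mathbb Z$, with limiting variables $\psi_i,\phi_i,w_i,f_i,d_i$ for $i=1,2$. We regard these systems as disjoint, and glue them to $B$ along $I$ and $I'$. Write $j_{xy}=\sigma_{xy}\Xi_{xy}$ on $I\times I'$, and extend $\Xi$ to an infinite array of independent standard Gaussians.

Let $\approx$ mean equality up to $\delta^c$ outside probability $\delta^c$. By Eq.~\eqref{fm} and Lemma~\ref{local}, $\delta G^Y1_B\approx0$, and $\Psi^Y$, $\Phi^Y$ and the diagonal of $Z-\Sigma^Y$ are approximated in this sense by the $\psi_i$, $\phi_i$ and $w_i$. We claim also that
\begin{equation}\label{coupling}
\Sigma^Y_{ou}/\sigma\approx\phi_1\Xi\psi_2,\qquad\Sigma^Y_{uo}/\sigma\approx\phi_2\Xi^*\psi_1 .
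\end{equation}
Let $V$ be the part of $J$ joining $I$ and $I'$, and mark by a subscript $0$ the system without it. The resolvent identity gives
\[
\Sigma^Y=\Sigma_0^Y+\Phi^Y_0V\Psi^Y_0+\Phi^Y_0VG_0^YV\Psi^Y .
\]
Without $V$, every path from $o$ to $u$ leaves $I\cup I'$. So Lemma~\ref{path} gives
\[
\E|\Sigma^Y_{0,ou}|^{s_0}\le C\sum_{x\notin I\cup I'}\sigma_{ox}^{s_0}\sigma_{xu}^{s_0}\le C\sigma^{s_0}\ell^{1-s_0p}.
\]
The third term is at most $\ell^4\sigma^2\le\delta^c\sigma$ outside probability $\delta^c$. In the second term, $V$ is independent of both vectors. Computing the conditional variance and using Lemma~\ref{local} proves Eq.~\eqref{coupling}.

Let $M=(G_{YY})^{-1}$. Let $M_0$ have the same diagonal, and off-diagonal entries $-\sigma\phi_1\Xi\psi_2$ and $-\sigma\phi_2\Xi^*\psi_1$. Put
\[
T_0=\delta\sum_{i,j}\psi_i(M_0^{-1})_{ij}\phi_j .
\]
Discard the events on which the approximations fail, or on which some $\|\psi_i\|$ or $\|\phi_i\|$ exceeds a large power of $A$. By Eq.~\eqref{schur}, $T$ is then within $\delta^c$ of $\delta1_B\Psi^YM^{-1}\Phi^Y1_B$, which has rank two.

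If either $\N(T)$ or $\N(T_0)$ is nonzero, Eq.~\eqref{struct} and the sentence after it imply $\|M/\delta\|+\|\delta M^{-1}\|\le A^C$. Hence $\|T-T_0\|\le A^C\delta^c$. The contour integrals for the projections show that $\N\pi_{ou}$ changes by at most $A^C\delta^c$ from $T$ to $T_0$. This occurs only on a set of $(M_{11},M_{22})$ of volume at most $A^C\delta^4$. On that set $\rho(\epsilon_o)\rho(\epsilon_u)=\rho(w_1)\rho(w_2)$, outside a further event of probability $\delta^c$, by Lemma~\ref{local}. We conclude that
\begin{equation}\label{model2}
\E\,\N\pi_{ou}(T)=\E\Big[\rho(w_1)\rho(w_2)\iint\N\pi_{ou}(T_0)\,d^2M_{11}\,d^2M_{22}\Big]+O(\delta^4/A).
\end{equation}
On the right we have restored the discarded events. This is allowed because the change of variables below bounds the inner integral by $A^C\delta^4$.

\emph{The two-level integral.} Put $R_i=\psi_i/\sqrt{f_i}$, $L_i=\phi_i/\sqrt{f_i}$ and $O_i=\|R_i\|^2\|L_i\|^2$. Write $M_{ii}=f_i(Z-E_i)$ and $\Delta=E_1-E_2$. In the biorthonormal system $R_i,L_i$, the operator $T_0$ is $\delta$ times the resolvent at $Z$ of
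\[
\begin{pmatrix}E_1&\tilde j_{12}\\ \tilde j_{21}&E_2\end{pmatrix},\qquad
\tilde j_{12}=\sigma\|L_1\|\|R_2\|\,\xi,\qquad\tilde j_{21}=\sigma\|L_2\|\|R_1\|\,\xi' .
\]
Given the vectors, $\xi$ and $\xi'$ are jointly Gaussian and standard, with $\E\xi\bar\xi'=0$ and $\E\xi\xi'=1/\varkappa$. This is the law used in Eq.~\eqref{F}.

For an ordered pair of eigenvalues with difference $\Omega=\delta(\omega-\omega')$, put $\zeta=4\tilde j_{12}\tilde j_{21}/\Omega^2=4\varkappa\xi\xi'\sigma^2/\Omega^2$. Then $\Delta^2=\Omega^2(1-\zeta)$, and the two projections have matrices
\[
\mathsf P_\pm=\frac12\pm\frac1\Omega\begin{pmatrix}\Delta/2&\tilde j_{12}\\ \tilde j_{21}&-\Delta/2\end{pmatrix}.
\]
The two systems are disjoint, so $\tr P_+P_-^*=\sum_{ij}(\mathsf P_+)_{ij}\overline{(\mathsf P_-)_{ij}}\,\|R_i\|^2\|L_j\|^2$. With $x=\Delta/\Omega$ this is
\begin{equation}\label{O12}
\tr P_+P_-^*=\frac{O_1}4(1+x)(1-\bar x)+\frac{O_2}4(1-x)(1+\bar x)-\frac{\mathsf a|\zeta|}2 .
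\end{equation}
Its modulus is at most $(\mathsf a+\mathsf b)|\zeta|/2$. Each $(\omega,\omega')$ arises from the two values $\pm\Delta$. The sum of Eq.~\eqref{O12} over them is $-\mathsf a|\zeta|-\mathsf b(|1-\zeta|-1)$. On each branch
\[
d^2M_{11}\,d^2M_{22}=\frac{\delta^4|f_1f_2|^2}{|1-\zeta|}\,d^2\omega\,d^2\omega',\qquad
|f_1f_2|^2\pi_{ou}(T_0)=\min\Big(\frac{|f_1f_2|^2}{\|d_1\|^2\|d_2\|^2},\frac{A^{C_1}}{|\omega\omega'|^2}\Big).
\]
In view of Eq.~\eqref{mu}, the main term of Eq.~\eqref{model2} without the cutoffs in $A$ is
\begin{equation}\label{pair}
-\delta^4\iint d^2\omega\,d^2\omega'\,g(\omega,\omega')\iint\mu_Z(dO_1)\mu_Z(dO_2)\;\E\frac{\mathsf a|\zeta|+\mathsf b(|1-\zeta|-1)}{|1-\zeta|}.
\end{equation}

It remains to sum over pairs and remove the cutoffs. Write $|o-u|=r\delta^{-1/p}$. There are at most $L$ retained pairs at each distance, and $L(1+o(1))$ for fixed $r>0$. After integration over $\omega,\omega'$, the modulus of the integrand on each branch is at most
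\begin{equation}\label{dom}
C(\mathsf a+\mathsf b)\min\big(1,\varkappa|\xi\xi'|r^{-2p}\big).
\end{equation}
This decreases in $r$. Its integral over $r$ has Gaussian mean at most $C(O_1+O_2)(O_1O_2)^{1/(4p)}$. Since $q>1+1/(4p)$, Theorem~\ref{T1} makes this uniformly integrable for the measures $\mu_Z\otimes\mu_Z$. Together with the uniform integrability noted after Eq.~\eqref{mu}, this allows us to remove the cutoffs and replace the sum by $L\delta^{-1/p}\int_0^\infty dr$, locally uniformly in $Z$. Rescaling $r$ by $|\omega-\omega'|^{1/p}$ in Eq.~\eqref{pair} and summing over the blocks proves Eq.~\eqref{main}.

\subsection*{The angular function}

The bound \eqref{dom} also holds after integration over $\theta$. The $r$-integral in Eq.~\eqref{F} is therefore a continuous function of $(O_1,O_2)$ with values in $L^1(d\theta)$, of norm at most $C(O_1+O_2)(O_1O_2)^{1/(4p)}$. By Theorem~\ref{T1}, $F_Z$ is integrable and depends continuously on $Z$.

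For positivity, put $\beta=1/(2p)<1$. The map $(r,\theta)\mapsto\zeta$ takes $dr\,d\theta$ to $\beta(4\varkappa|\xi\xi'|)^\beta|\zeta|^{-2-\beta}d^2\zeta$. The term containing $\mathsf a$ is positive. For the term containing $\mathsf b$ we use the Riesz composition formula~\cite{Lan},
\[
\int\frac{d^2\zeta}{|\zeta|^{a}|1-\zeta|}=\pi\,\frac{\Gamma(1-\frac a2)\Gamma(\frac{a-1}2)}{\Gamma(\frac a2)\Gamma(\frac{3-a}2)},\qquad1<a<2 .
\]
Continuing it to $a=2+\beta$ amounts to subtracting $1$ from $|1-\zeta|^{-1}$. Hence
\[
\int\Big(1-\frac1{|1-\zeta|}\Big)\frac{d^2\zeta}{|\zeta|^{2+\beta}}=-\pi\,\frac{\Gamma(-\frac\beta2)\Gamma(\frac{1+\beta}2)}{\Gamma(1+\frac\beta2)\Gamma(\frac{1-\beta}2)}>0 .
\]
This completes the proof of Theorem~\ref{T2}.

For Theorem~\ref{T3}, Eq.~\eqref{muinf} and the moment bound of Theorem~\ref{T1} let us set $O_1=O_2=1$ in the limit. Then $\xi'=\bar\xi$ and $\mathsf a=\mathsf b=1$. Rescaling $r$ by $(4|\xi|^2)^{1/(2p)}$ and averaging over $\xi$ gives Eq.~\eqref{Finf}. Its integrand lies between $0$ and $C\min(1,r^{-2p})$ and is positive for $r<1$, so $F_\infty$ is continuous and positive. At $\theta=0$ the integral equals $2$. At $\theta=\pi/2$ it equals $2\int_0^\infty(1+r^{2p})^{-1}dr=\frac\pi p\big/\sin\frac\pi{2p}$. \qed

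\end{document}
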